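# Droop Design via an Enclosure of the OPF: AC Feasibility in Radial Grids for Monotone Curves of Any Slope

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Droop curves tuned on a convex grid model must keep the real grid within its limits. The Modified Augmented Relaxed Optimal Power Flow (MAR-OPF) of Sekhavatmanesh, Ferrari-Trecate and Mastellone is stated to ensure this under four a priori conditions. In this paper, a two-line example shows that this statement can fail, and a different convex formulation, the *Enclosure OPF* (E-OPF), is proposed that needs none of the four conditions. As a first contribution, we prove that in every balanced radial grid with positive line resistances and reactances, each feasible point of the E-OPF guarantees an exact AC solution within all limits. This holds for all continuous monotone P-V and Q-V curves through the planned operating points, however steep. The shape of the curves can therefore be optimized. As a second contribution, under one spectral-radius condition, a version with $n\log_2(1/\epsilon)+O(1)$ additional binary variables on $n$ lines accepts every design with security margin $\epsilon$. On an instance with adjustable slack voltage, this count is optimal up to an additive constant. The feasibility guarantee is extended to meshed and unbalanced inductive grids with Q-V droop only. All results concern steady states.**

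*Index Terms*— **convex restriction, droop control, optimal power flow (OPF), radial power grids.**

## I. Introduction

Inverters in distribution grids regulate the voltage through P-V and Q-V droop curves. Their power then depends on the voltage, so an optimization model for these curves has to certify an equilibrium of a nonlinear and nonsmooth feedback loop.

AC feasibility is obtained from a convex model in three main ways: I) exact relaxations, II) restrictions, and III) relaxations augmented with conservative bounds. In the first class, the authors of [2] prove exactness of the Second-Order Cone Programming (SOCP) relaxation under a path condition, after tightening the upper voltage limit. Such conditions are applied region by region in [3], for a model without shunt elements.

In the second class, the authors of [4] use Brouwer's theorem to build convex restrictions for differentiable equations, around a base point with nonsingular Jacobian. In [5], the currents of a radial grid with prescribed injections are enclosed between a tangent plane and a convex bound. A Brouwer-type solvability test for Volt/Var inverters near a known operating point is given in [6]. Droop loops on linearized grid models are analyzed in [9], [10].

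The third class includes the formulation of [7], which is AC feasible under three matrix conditions. These were weakened in [8], where three conditions are still needed. The authors of [1] adapted [7] to constant-impedance loads and droop control. Their Theorem I states that every feasible point of the MAR-OPF yields a feasible point of the original OPF if

$$\|\mathbf H^T(\mathbf M_1+\mathbf M_2)\|<1,\quad \mathbf D\ge0,\quad \|\mathbf E\|<1,\quad \mathbf{DE}\le\eta\mathbf D\ \text{ for some }\eta<0.5 .$$

These are conditions (8.a)–(8.d) of [1], with the matrices defined there. They restrict both the loading and the droop slopes. The detailed proof is omitted in [1], and the loss of optimality is assessed only numerically.

To remove these limitations, we propose a formulation for balanced radial grids with positive resistances and reactances, where:

- AC feasibility is proved with no further condition on the grid, for all continuous monotone curves through the planned operating points (Theorem I). A change of formulation is needed, since Theorem I of [1] fails as stated (Proposition I).
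- the optimization over all monotone curves with given slope and range limits is a finite mixed-integer convex program with the same guarantee (Theorem II).
- under one spectral-radius condition, the security margin given up is bounded explicitly, and the bound shrinks by a factor of four for every two binaries added per line (Theorem III). This rate is optimal on an instance with adjustable slack voltage (Theorem IV).

The self-mapping box and the tangent bound come from [4], [5]. Discretization is a standard tool for outer approximations [11], [12], and the parity argument in Theorem IV is the midpoint lemma of [13]. The new ingredient is Lemma I, an explicit bound on the closed-loop response to line losses that stays finite as the P-V and Q-V slopes grow. It allows the fixed-point argument to act on the losses alone.

Section II presents the formulation and its feasibility analysis. Section III applies it to droop design, and Section IV studies optimality. Examples are given in Section V, and Section VI concludes.

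## II. Convex OPF formulation

### A. Notations

The grid is balanced and radial, with slack bus 0. The index $l\in\mathcal L=\{1,\dots,n\}$ denotes a bus and the line that feeds it from bus $up(l)$. The impedance of this line is $z_l=r_l+jx_l$, with $r_l,x_l>0$. We set $\mathbf G_{k,l}=1$ if $k=up(l)$ and zero otherwise, and $\mathbf H=(\mathbf I-\mathbf G)^{-1}$.

The power entering line $l$ at $up(l)$ is $S_l=P_l+jQ_l$. The squared voltage and current magnitudes are $v_l$ and $f_l$, and $s_l$ is the net consumption at bus $l$. The *state* is $\xi=(v,P,Q,f)\in\mathbb R^{4n}$. We write $\langle a,b\rangle=\Re(a^*b)$, $a^+=\max\{a,0\}$, and $\mathrm{sp}(\cdot)$ for the spectral radius. Absolute values and inequalities of vectors are entrywise.

### B. Power flow with droop control

The power flow equations are, for $l\in\mathcal L$,

$$S_l=s_l+\sum_m\mathbf G_{l,m}S_m+z_lf_l \tag{1.a}$$

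$$v_l=v_{up(l)}-2\langle z_l,S_l\rangle+|z_l|^2f_l \tag{1.b}$$

$$f_l=|S_l|^2/v_{up(l)} . \tag{1.c}$$

The devices at bus $l$ follow a curve $\sigma_l:\mathbb R\to\mathbb C$:

$$s_l=\sigma_l(v_l). \tag{2}$$

Fix slope caps $\bar g_l,\bar b_l\in[0,\infty]$. The curve $\sigma_l$ is *admissible* if it is continuous and the difference quotients of $\Re\sigma_l$ and $\Im\sigma_l$ lie in $[0,\bar g_l]$ and $[0,\bar b_l]$, respectively. Infinite caps are allowed. This covers constant powers, constant-impedance loads $v_l(g_l+jb_l)$ with $g_l,b_l\ge0$, and P-V and Q-V droops with dead-bands and saturation. The droops may be written in $v_l$ or in $\sqrt{v_l}$. A curve given on an interval is extended by constants.

A *design* consists of admissible curves and a slack voltage $v_0\in[v^{min},v^{max}]$, where $v^{min}>0$. An *equilibrium* is a solution of (1) and (2) with $v>0$. It is *secure* if it meets finitely many limits $h_i(\xi)\le0$, $i\ge1$, which include

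$$v^{min}\le v_l\le v^{max},\quad f_l\le f_l^{max},\quad |P_l|\le P_l^{max},\quad |Q_l|\le Q_l^{max}. \tag{3}$$

The cost is $h_0(\xi)$. Each $h_i$, $i\ge0$, is convex and satisfies $|h_i(\xi')-h_i(\xi)|\le c_i^T|\xi'-\xi|$ for a known vector $c_i\ge0$. By (1.a), $s$ is linear in $\xi$. Hence inverter ratings, power factor limits, curtailment, losses and voltage deviation all have this form.

### C. Enclosure OPF (E-OPF)

The idea is to plan a state that need not satisfy (1.c), together with a box around it that must contain an equilibrium. The size of the box comes from the following lemma.

**Lemma I:** There are nonnegative matrices $\mathbf K=(\mathbf K^v;\mathbf K^P;\mathbf K^Q;\mathbf I)\in\mathbb R^{4n\times n}$ and $\mathbf N\in\mathbb R^{4n\times2n}$ with the following property. Take any design and any $e\in\mathbb C^n$. Let $\xi$ and $\xi'$ satisfy (1.a) and (1.b) with consumptions $\sigma_l(v_l)$ and $\sigma_l(v_l')+e_l$, respectively. Then

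$$|\xi'-\xi|\le\mathbf K|f'-f|+\mathbf N\,(|\Re e|;|\Im e|). \tag{4}$$

The matrices depend only on the tree, the impedances and the caps. They are finite for infinite caps and are computed in $O(n^2)$ operations.

The proof and the formulas are in Appendix II. For zero caps they give $\mathbf K^P=\mathbf H\,diag(r)$, $\mathbf K^Q=\mathbf H\,diag(x)$ and $\mathbf K^v=\mathbf D$, where $\mathbf D$ is the matrix of [1] for $g=b=0$.

For $y\in\mathbb C$, define the linear function $\ell_y(S,w)=2\langle y,S\rangle-|y|^2w$. For $w>0$,

$$\ell_y(S,w)=\frac{|S|^2}{w}-w\left|y-\frac Sw\right|^2\le\frac{|S|^2}{w}. \tag{5}$$

Fix any $y\in\mathbb C^n$. The choice $y=0$ requires no base point. The variables of the E-OPF are $(v_0,s,\xi)$ and a radius $\rho\in\mathbb R^n$. With $(\Delta v;\Delta P;\Delta Q;\rho)=\mathbf K\rho$ and $\Delta v_0=0$, the problem is

$$\min\ F^{obj}=h_0(\xi)+c_0^T\mathbf K\rho \tag{6.a}$$

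subject to

$$\text{(1.a), (1.b)},\qquad \rho\ge0,\qquad v^{min}\le v_0\le v^{max} \tag{6.b}$$

$$(|P_l|+\Delta P_l)^2+(|Q_l|+\Delta Q_l)^2\le(f_l+\rho_l)(v_{up(l)}-\Delta v_{up(l)}) \tag{6.c}$$

$$f_l-\rho_l\le\ell_{y_l}\big(S_l\pm\Delta P_l\pm j\Delta Q_l,\ v_{up(l)}+\Delta v_{up(l)}\big) \tag{6.d}$$

$$h_i(\xi)+c_i^T\mathbf K\rho\le0,\qquad i\ge1. \tag{6.e}$$

Constraint (6.d) is imposed for all four choices of signs. By (6.e), every point of the box $\xi\pm\mathbf K\rho$ meets all limits. In particular $v_l-\Delta v_l\ge v^{min}$, so (6.c) is a rotated cone constraint and (6) is convex.

### D. Feasibility Analysis

**Lemma II:** For a given design, each $f\in\mathbb R^n$ belongs to exactly one solution $\xi(f)$ of (1.a), (1.b) and (2). The map $f\mapsto\xi(f)$ is continuous.

**Proof:** Put $S_l^r=\sigma_l(v_l)+\sum_m\mathbf G_{l,m}S_m$. The equations become

$$|z_l|^2f_l=v_{up(l)}-v_l-2\langle z_l,S_l^r\rangle,\qquad S_l=S_l^r+z_lf_l .$$

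Starting from the leaves, they determine $S$ and $f=\Psi(v)$ continuously from any $v\in\mathbb R^n$. Lemma I gives $|v'-v|\le\mathbf K^v|\Psi(v')-\Psi(v)|$. Thus $\Psi$ is injective and its image is closed. By invariance of domain, a continuous injection of $\mathbb R^n$ into itself has an open image. Hence $\Psi$ is onto. Continuity of $\xi(\cdot)$ follows from (4). ∎

**Theorem I:** Consider any balanced radial grid with $r,x>0$, any caps and any $y$. Let $(v_0,s,\xi,\rho)$ be feasible for (6). Then, for *every* choice of admissible curves with $\sigma_l(v_l)=s_l$ for all $l$, there is a secure equilibrium $\xi^*$ with slack voltage $v_0$ such that

$$|\xi^*-\xi|\le\mathbf K\rho,\qquad h_0(\xi^*)\le F^{obj}.$$

**Proof:** Fix such curves, so that $\xi=\xi(f)$. Let $\mathcal B=\{f':|f'-f|\le\rho\}$. For $f'\in\mathcal B$, Lemma I places $\xi'=\xi(f')$ in the box $\xi\pm\mathbf K\rho$. Hence $\xi'$ meets all limits, and

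$$T_l(f')=|S_l'|^2/v'_{up(l)}$$

is continuous on $\mathcal B$. By (6.c), $T_l(f')\le f_l+\rho_l$.

By (5), $T_l(f')\ge\ell_{y_l}(S_l',v'_{up(l)})$. This linear function is nonincreasing in its second argument, so its minimum over the box is attained at one of the four corners in (6.d). Therefore $T_l(f')\ge f_l-\rho_l$.

Thus $T$ maps the compact convex set $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $f^*$. The state $\xi^*=\xi(f^*)$ satisfies (1) and (2) and lies in the box. It is therefore secure, and $h_0(\xi^*)\le h_0(\xi)+c_0^T\mathbf K\rho$. ∎

The equilibrium may lie on a different segment of a droop curve than the planned point does. Capacitors and forecast errors are covered as follows.

**Corollary I:** Add variables $\rho^p,\rho^q\ge0$, and replace $\mathbf K\rho$ everywhere by $\mathbf K\rho+\mathbf N(\rho^p;\rho^q)$. Then Theorem I also holds for the consumptions $\sigma_l+e_l$, where $e_l$ is any continuous function with $|\Re e_l|\le\rho_l^p$ and $|\Im e_l|\le\rho_l^q$ on $[v_l-\Delta v_l,v_l+\Delta v_l]$.

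**Proof:** Take $f'\in\mathcal B$ and constants $e_l'$ within these bounds. Lemma II, applied to the curves $\sigma_l+e_l'$, gives a state $\xi'$. By (4), it is continuous in $(f',e')$ and lies in the enlarged box. As above, $(f',e')\mapsto\big(|S_l'|^2/v'_{up(l)},\,e_l(v_l')\big)_l$ is a self-map of a compact convex set. Its fixed point is the required equilibrium. ∎

For a capacitor of susceptance $B_l$, include the constant $-jB_lv_l$ in $\sigma_l$ and take $e_l(w)=-jB_l(w-v_l)$. The requirement is then the linear constraint $\rho_l^q\ge B_l\Delta v_l$. Constant-impedance loads of either sign are treated in the same way.

## III. Optimally reconfigurable droop

### A. Modelling of the droop control

A planning horizon is modelled by one copy of the feeder per time step $t$, all attached to the slack bus. This is again a radial grid, and $n$ counts the lines of all copies. At a droop-controlled bus,

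$$\sigma_{l,t}(w)=s^0_{l,t}+\psi_l(w).$$

Here $s^0_{l,t}$ is the load minus the available generation, $\Re\psi_l$ is the curtailed power, and $\Im\psi_l$ is the absorbed reactive power. At the other buses $s_{l,t}=s^0_{l,t}$.

In [1], the slopes and the shape of $\psi_l$ are fixed in advance. Theorem I makes this unnecessary. Take finite caps, and let $\mathcal D_l$ be the class of all admissible curves with values in a given compact rectangle $\mathcal Q_l\subset\mathbb C$. We impose

$$s_{l,t}=s^0_{l,t}+\psi_{l,t},\qquad\psi_{l,t}\in\mathcal Q_l, \tag{7.a}$$

and, for each pair of time steps, in at least one of its two orders $(t,t')$,

$$\begin{cases}v_{l,t}\le v_{l,t'}\\ 0\le\Re(\psi_{l,t'}-\psi_{l,t})\le\bar g_l\,(v_{l,t'}-v_{l,t})\\ 0\le\Im(\psi_{l,t'}-\psi_{l,t})\le\bar b_l\,(v_{l,t'}-v_{l,t}).\end{cases} \tag{7.b}$$

These variables are bounded, so the choice of order is mixed-integer linear, with one binary per bus and pair.

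### B. Optimal droop design

**Theorem II:** With finite caps, (7) holds if and only if, at each droop-controlled bus, some $\psi_l\in\mathcal D_l$ satisfies $s_{l,t}=s^0_{l,t}+\psi_l(v_{l,t})$ for all $t$. For every feasible solution of (6)–(7), any such curves give a secure equilibrium at every time step, with total cost at most $F^{obj}$.

**Proof:** Points on a curve of $\mathcal D_l$ satisfy (7). Conversely, sort the points $(v_{l,t},\psi_{l,t})$ by voltage. By (7.b), equal voltages carry equal values. The linear interpolant, extended by constants, has admissible slopes and stays in $\mathcal Q_l$. The last claim is Theorem I. ∎

The parametric curves of [1] are admissible when the caps are their slopes. The mixed-integer constraints (8) and (9) of [1] can therefore replace (7), and Theorem I again gives the guarantee.

## IV. Optimality of the solution

We now bound what the E-OPF gives up. Put $\pi_l=P_l^{max}/v^{min}$, $\varrho_l=Q_l^{max}/v^{min}$, $\vartheta_l=\pi_l^2+\varrho_l^2$, and

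$$\mathbf E_K=2\,diag(\pi)\mathbf K^P+2\,diag(\varrho)\mathbf K^Q+diag(\vartheta)\mathbf G^T\mathbf K^v .$$

In the E-OPF of *level* $k$, the solver chooses $y$ through $2k$ binaries $\beta_{l,m},\beta'_{l,m}$ per line:

$$y_l=\sum_{m=1}^k2^{-m}\big[\pi_l(2\beta_{l,m}-1)+j\varrho_l(2\beta'_{l,m}-1)\big]. \tag{8}$$

Level 0 is the convex problem with $y=0$. The corner coordinates in (6.d) are bounded by (3) and (6.e), and the product of a binary and a bounded variable is described exactly by four linear inequalities. Using this twice for the term with $|y_l|^2$, we write (6.d) with $O(k+1)$ linear constraints per line.

Fix any family of designs, for example that of Section III. Let $\mathcal F_\epsilon$ be the set of those designs that have an equilibrium with $h_i\le-\epsilon$ for all $i\ge1$. Let $F^*(\epsilon)$ be the infimum of the cost over these equilibria, so that $F^*(0)$ is the global optimum. Let $\mathcal R_k$ be the set of designs for which (2) and the level-$k$ constraints are feasible, and let $F_k$ be the infimum of $F^{obj}$.

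**Theorem III:** Assume $\mathrm{sp}(\mathbf E_K)<1$, and define

$$\epsilon_k=4^{-k}\,v^{max}\max_{i\ge0}\ c_i^T\mathbf K(\mathbf I-\mathbf E_K)^{-1}\vartheta .$$

Then the equilibrium of Theorem I is the only secure equilibrium of its design, and for every $k\ge0$,

$$\mathcal F_{\epsilon_k}\subseteq\mathcal R_k\subseteq\mathcal F_0,\qquad F^*(0)\le F_k\le F^*(\epsilon_k)+\epsilon_k .$$

**Proof:** Theorem I gives $\mathcal R_k\subseteq\mathcal F_0$ and $F^*(0)\le F_k$.

Let $\mathcal A_l=\{a\in\mathbb C:|\Re a|\le\pi_l,\ |\Im a|\le\varrho_l\}$. Let $\xi^\circ$ be a secure equilibrium, and let $\xi'$ be any point with $|\xi'-\xi^\circ|\le\mathbf Ku$, where $u\ge0$. By linearity,

$$\big|\ell_a(S_l',v'_{up(l)})-\ell_a(S_l^\circ,v^\circ_{up(l)})\big|\le(\mathbf E_Ku)_l\qquad\text{for }a\in\mathcal A_l. \tag{9}$$

If $\xi'$ meets (3), we may take $a=S_l'/v'_{up(l)}$. Then (5) and (9) give

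$$|S_l'|^2/v'_{up(l)}\le f_l^\circ+(\mathbf E_Ku)_l . \tag{10}$$

For two secure equilibria of one design, Lemma I allows $u=|f'-f^\circ|$. Using (10) in both directions gives $u\le\mathbf E_Ku$. Hence $u=0$, and the equilibria coincide.

Now let $\xi^\circ$ have margin $\epsilon_k$. Choose $y_l$ in (8) nearest to $y_l^\circ=S_l^\circ/v^\circ_{up(l)}\in\mathcal A_l$. The real and imaginary errors are at most $2^{-k}\pi_l$ and $2^{-k}\varrho_l$, so

$$\tau_l:=v^\circ_{up(l)}|y_l-y_l^\circ|^2\le4^{-k}v^{max}\vartheta_l .$$

Set

$$u=(\mathbf I-\mathbf E_K)^{-1}\tau\ge\tau,\qquad\rho=u-\tau/2,\qquad\xi=\xi(f^\circ-\tau/2).$$

By Lemma I, $|\xi-\xi^\circ|\le\mathbf K\tau/2$. Hence the box $\xi\pm\mathbf K\rho$ lies in $\xi^\circ\pm\mathbf Ku$, and for $i\ge0$,

$$h_i(\xi)+c_i^T\mathbf K\rho\le h_i(\xi^\circ)+c_i^T\mathbf Ku\le h_i(\xi^\circ)+\epsilon_k .$$

This proves (6.e) and the cost bound. The corners of the box therefore meet (3). Since $f+\rho=f^\circ+\mathbf E_Ku$, inequality (10) at the corners gives (6.c). Finally, by (5) and (9), the right-hand side of (6.d) is at least $f_l^\circ-\tau_l-(\mathbf E_Ku)_l=f_l-\rho_l$. ∎

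Thus $F_k$ converges to the global optimum whenever $F^*(\epsilon)\to F^*(0)$ as $\epsilon\downarrow0$. With infinite caps, the condition and the bound are independent of the slopes. With zero caps, $\mathbf G^T\mathbf D\le\mathbf D$, so $\mathbf E_K\le\mathbf E$ for the same $\pi,\varrho$. In that case condition (8.c) of [1] alone implies the hypothesis.

At level 0 the proof has $\tau=f^\circ$. Without droop, the voltage margin it uses is $\mathbf D(\mathbf I-\mathbf E_K)^{-1}f^\circ$, while the upper voltage constraint of [1] gives up $\mathbf Df^\circ$. Level 0 also tightens the lower voltage limit, so it need not accept every secure design that the MAR-OPF accepts.

For $\epsilon\le\epsilon_0$, Theorem III accepts all of $\mathcal F_\epsilon$ with at most $n\log_2(\epsilon_0/\epsilon)+2n$ binaries, besides those that model the curves. In general this cannot be improved.

**Theorem IV:** Take any radial grid with $r,x>0$ in which only line 1 leaves the slack bus. Let the designs be the pairs $(s,v_0)$ of constant powers and slack voltage. There are limits with $\mathrm{sp}(\mathbf E_K)<1$, and a constant $C$, such that the following holds for all $\epsilon>0$. If $\mathcal F_\epsilon\subseteq\mathcal R\subseteq\mathcal F_0$, and $\mathcal R$ is the projection of a convex set in which $d$ coordinates are required to be integer, then

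$$d\ge n\log_2(1/\epsilon)-C .$$

**Proof:** Take zero caps, $v^{min}=1/2$, $v^{max}=2$ and $f_l^{max}=1$. Choose positive flow limits so small that $\mathrm{sp}(\mathbf E_K)<1$. Add the limit $v_1\le1$. By Theorem III, applied without this last limit, each design has at most one equilibrium that meets (3).

Regard $(s,v_1)$ as parameters in (1) and $v_0$ as an unknown. At $(s,v_1)=(0,1)$ there is the solution with zero flows and unit voltages. The linearized equations there force $\delta f=0$, then $\delta S=0$, and then zero voltage changes. The implicit function theorem gives a smooth local solution, with $v_0=W(s,v_1)$ and $W(0,v_1)=v_1$. From (1.a) and (1.b),

$$W(s,1)=1+2\Big\langle z_1,\sum_ls_l\Big\rangle+|z_1|^2f_1+2\sum_{m\ne1}\langle z_1,z_m\rangle f_m ,$$

where $f_m=|(\mathbf Hs)_m|^2+O(\|s\|^3)$. The coefficients of the $f_m$ are positive and $\mathbf H$ is invertible. Hence the Hessian of $W(\cdot,1)$ at 0 is positive definite.

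Choose $\delta,\gamma>0$ such that, for $\|s\|,\|s'\|\le\delta$ and $|v_1-1|\le\delta$:

- the limits (3) hold with a fixed positive margin, and $1/2\le W\le2$;
- $0<\partial W/\partial v_1\le2$;
- $\frac12[W(s,1)+W(s',1)]\ge W(\bar s,1)+\gamma\|s-s'\|^2$, where $\bar s=(s+s')/2$.

Restrict $s$ to a smaller ball on which $W(s,1)\le W(s',1+\delta)$ for all $s,s'$. For small $\epsilon$, the designs $(s,W(s,1-\epsilon))$ belong to $\mathcal F_\epsilon$.

Take two of them with $\|s-s'\|^2>2\epsilon/\gamma$. The slack voltage of their midpoint lies in the interval $\big(W(\bar s,1),\,W(\bar s,1+\delta)\big]$. The midpoint thus has an equilibrium that meets (3) and has $v_1>1$. By uniqueness, the midpoint is not in $\mathcal F_0$.

The ball has dimension $2n$, so it contains at least $c\,\epsilon^{-n}$ points with this separation, for some $c>0$. Lift the corresponding designs to the convex set. If two of the integer vectors agreed modulo 2, their average would be integer and the midpoint design would lie in $\mathcal R\subseteq\mathcal F_0$. Hence $2^d\ge c\,\epsilon^{-n}$. Enlarging $C$ covers the remaining values of $\epsilon$. ∎

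## V. Numerical examples

Both examples use the feeder 0–1–2 with $v_0=1$, $z_1=z_2=0.01(1+j)$, $v^{max}=1.1$ and $v^{min}=P^{max}=Q^{max}=0.81$. Thus $\pi_l=\varrho_l=1$.

### A. Failure of the MAR-OPF guarantee

Equation numbers in this subsection are those of the arXiv version of [1]. Its current equation is read with the sending-end voltage, as in its (3.e) and its Figure 3.

**Proposition I:** There is an instance that satisfies (8.a)–(8.d) for which the MAR-OPF is feasible and the original OPF is infeasible.

**Proof:** Let the only device be the constant-impedance load $v_2(1+j)/2$ at bus 2, and let $f^{max}=(7,\,0.48)$. Then

$$\mathbf H^T(\mathbf M_1+\mathbf M_2)=\begin{pmatrix}0&0.02\\0&0.04\end{pmatrix},\quad\mathbf D=\frac{2\cdot10^{-4}}{1.04}\begin{pmatrix}1.02&2.02\\1&3\end{pmatrix},\quad\mathbf E=0.04\,\mathbf H+2\mathbf D .$$

All entries of $\mathbf E$ are below 0.042, and each row sum of $\mathbf D$ is at most four times the least entry of that row. Hence $\|\mathbf E\|<0.09$ and $\mathbf{DE}\le0.17\,\mathbf D$, so the four conditions hold.

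Substitution shows that the following point satisfies (1.a), (1.b), (2), (3) and (10.m):

$$f=\bar f=(6.56,\ 0.48),\quad v=(0.979296,\ 0.96),\quad S=\bar S=(1+j)(0.5504,\ 0.4848),$$

$$\underline S_l=0.48(1+j),\quad\hat v=(1.02,\ 1)/1.04,\quad\hat S_l=\hat v_2(1+j)/2 .$$

The real circuit is a linear voltage divider. It has $v_2=1/1.02^2$ and $f_2=v_2/2>0.4805$, which violates the current limit. ∎

The cause is that [1] evaluates its flow bounds at the relaxed voltage. Fictitious losses on line 1 lower this voltage and hide part of the load current.

### B. A certificate for all slopes

With infinite caps, Appendix II gives

$$\mathbf K^v=10^{-4}\begin{pmatrix}2&4\\2&6\end{pmatrix},\qquad\mathbf K^P=\mathbf K^Q=10^{-2}\begin{pmatrix}2&3\\1&3\end{pmatrix}.$$

The row sums of $\mathbf E_K$ are at most 0.2, so Theorem III applies to all monotone curves.

Take $f_l^{max}=0.54$, $y=0$, $s_1=0$, the injection $s_2=-(1+j)/2$, and $f=\rho=(0.27,\,0.27)$. Then $v=(1.019838,\ 1.039784)$ and $|P_l|+\Delta P_l=|Q_l|+\Delta Q_l=0.5081$, and the constraints of (6) hold. For any continuous monotone curves through these points, Theorem I gives an equilibrium with $1.039568\le v_2\le1.04$ and $f_l\le0.54$.

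## VI. Conclusion

For balanced radial grids with positive resistances and reactances, the E-OPF guarantees a secure AC equilibrium for monotone droop curves of any slope and shape, with no a priori matrix condition. One spectral-radius condition bounds its conservativeness, and the number of binaries needed for a given margin is optimal in the worst case up to an additive constant. The dynamic stability of steep droops is not addressed, and the slope caps can be set from a separate stability study. Solution times on benchmark feeders have not been evaluated.

## VII. Appendix I: Extension to meshed and unbalanced grids

Consider a grid of any topology with $n$ non-slack bus-phase nodes and wye-connected devices. The voltages and drawn currents satisfy $V=w-\mathbf ZI$, where the no-load voltages $w_i$ are nonzero. Assume that $\mathbf Z$ is symmetric and $\Im\mathbf Z$ is positive definite, as in a reciprocal grid of inductive series elements. The active consumptions $p_i$ are constant. The reactive consumptions $q_i(v_i)$ are continuous and nondecreasing in $v_i=|V_i/w_i|^2$.

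We normalize by the no-load voltage, as in [14]. Put $J_i=w_i^*I_i$, $\tilde{\mathbf Z}_{i,k}=\mathbf Z_{i,k}/(w_iw_k^*)$ and $U=\tilde{\mathbf Z}J$, so that $V_i/w_i=1-U_i$. The power flow equations are

$$J=p-jq(v)+e,\qquad v=\mathbf 1-2\Re U+e', \tag{11}$$

together with $e_i=U_i^*J_i$ and $e_i'=|U_i|^2$.

**Proposition II:** Under these assumptions there is a matrix $\mathbf L\ge0$, depending only on $\mathbf Z$ and $w$, with the following property. Plan $J=s^*$, $U=\tilde{\mathbf Z}J$ and $v=\mathbf 1-2\Re U$. Put $(\Delta v;\Delta J;\Delta U)=\mathbf L(\rho;\rho')$, and fix weights $\omega_i>0$. Suppose that $\rho,\rho'\ge0$ satisfy the convex constraints

$$(|U_i|+\Delta U_i)^2\le\rho_i',\qquad\omega_i\rho_i'+(|J_i|+\Delta J_i)^2/\omega_i\le2\rho_i .$$

Then, for all curves with $p_i+jq_i(v_i)=s_i$, an exact solution exists within $(\Delta v;\Delta J;\Delta U)$ of the plan.

**Proof:** Let $\tilde{\mathbf X}=\Im\tilde{\mathbf Z}$. For given $(e,e')$, system (11) reduces to

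$$v+2\tilde{\mathbf X}q(v)=\theta,\qquad\theta=\mathbf 1+e'-2\Re\big(\tilde{\mathbf Z}(p+e)\big).$$

For real $a$ and $b_i=a_i/w_i^*$, we have $a^T\tilde{\mathbf X}a=b^H(\Im\mathbf Z)b\ge\lambda\|a\|^2$, where $\lambda=\lambda_{min}(\Im\mathbf Z)/\max_i|w_i|^2$. Differences of two solutions satisfy $\delta q^T\delta v\ge0$. Multiplying the difference of the equations by $\delta q^T$ gives

$$\|\delta q\|\le\|\delta\theta\|/(2\lambda),\qquad\|\delta v\|\le(1+\|\tilde{\mathbf X}\|/\lambda)\|\delta\theta\| .$$

As in Lemma II, (11) therefore has exactly one solution for each $(e,e')$. Since $\delta J=\delta e-j\delta q$, the triple $(v,J,U)$ is Lipschitz in $(e,e')$, with a constant independent of the curves. Let $\mathbf L$ be any entrywise bound of this kind, for example the matrix with all entries equal to that constant.

By the two constraints and the inequality of arithmetic and geometric means, $(e,e')\mapsto(U_i^*J_i,|U_i|^2)_i$ maps $\{|e|\le\rho,\ 0\le e'\le\rho'\}$ into itself. Brouwer's theorem completes the proof. ∎

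Line currents are linear in $J$, so the limits can be imposed as in (6.e). The explicit matrix obtained here is coarse, and no optimality bound is claimed.

## VIII. Appendix II: Proof of Lemma I

The proof uses the classical ladder reduction of a radial circuit, from both ends.

**Step 1 (difference equations).** Put $d_l=v_l'-v_l$, $d_0=0$, $\delta f=f'-f$ and $\mu_l=S_l'-S_l-z_l\delta f_l/2$. Write $\sigma_l(v_l')-\sigma_l(v_l)=Y_ld_l$, with $Y_l=0$ if $d_l=0$. Then $Y_l$ is finite, $0\le\Re Y_l\le\bar g_l$ and $0\le\Im Y_l\le\bar b_l$. Equations (1.a) and (1.b) give

$$\mu_l=Y_ld_l+\sum_m\mathbf G_{l,m}\mu_m+\zeta_l,\qquad d_l=d_{up(l)}-2\langle z_l,\mu_l\rangle, \tag{12}$$

with sources

$$\zeta_l=e_l+\tfrac12z_l\delta f_l+\tfrac12\sum_m\mathbf G_{l,m}z_m\delta f_m . \tag{13}$$

We freeze $Y$ and treat (12) as a square real linear system in $(d,\mu)$.

**Step 2 (subtrees without sources).** Starting from the leaves, define

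$$\Xi_l=Y_l+\sum_m\mathbf G_{l,m}t_m\Xi_m,\qquad t_l=\frac1{1+2\langle z_l,\Xi_l\rangle}.$$

Let $\Gamma_l^p$ and $\Gamma_l^q$ be the sums of the caps $\bar g$ and $\bar b$ over the subtree rooted at $l$. By induction, $0<t_l\le1$, $0\le\Re\Xi_l\le\Gamma_l^p$ and $0\le\Im\Xi_l\le\Gamma_l^q$. If this subtree contains no source, induction in (12) gives

$$\mu_l=\Xi_ld_l,\qquad d_l=t_ld_{up(l)} . \tag{14}$$

In particular, $\zeta=0$ implies $d=0$ and $\mu=0$. The system is thus nonsingular. By superposition, it suffices to treat one source $\zeta_m\ne0$ at one bus $m$. Call the buses on the path from the slack to $m$, including $m$ and excluding 0, the *path buses*.

**Step 3 (downstream equivalent).** At each path bus $k$ we have $\mu_k=\Xi_kd_k+\Sigma_k$, where

$$\Sigma_m=\zeta_m,\qquad\Sigma_{up(k)}=\Sigma_k-2t_k\Xi_k\langle z_k,\Sigma_k\rangle . \tag{15}$$

At $m$ this follows from (14). If it holds at $k$, then $d_k=t_k(d_{up(k)}-2\langle z_k,\Sigma_k\rangle)$, so $\mu_k=t_k\Xi_kd_{up(k)}+\Sigma_{up(k)}$. Adding the other branches by (14) gives the claim at $up(k)$.

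Put $\kappa_k=x_k/r_k$ and

$$\lambda_k^p=\frac{2r_k\Gamma_k^p}{1+2r_k\Gamma_k^p},\qquad\lambda_k^q=\frac{2x_k\Gamma_k^q}{1+2x_k\Gamma_k^q},$$

with value 1 when the sum of caps is infinite. Starting from $a_m^p=|\Re\zeta_m|$ and $a_m^q=|\Im\zeta_m|$, define

$$a^p_{up(k)}=a_k^p+\lambda_k^p(\kappa_ka_k^q-a_k^p)^+,\qquad a^q_{up(k)}=a_k^q+\lambda_k^q(a_k^p/\kappa_k-a_k^q)^+ .$$

Then $|\Re\Sigma_k|\le a_k^p$ and $|\Im\Sigma_k|\le a_k^q$. Indeed, with $\lambda=2r_kt_k\Re\Xi_k\in[0,\lambda_k^p]$, the real part of (15) is

$$\Re\Sigma_{up(k)}=(1-\lambda)\Re\Sigma_k-\lambda\kappa_k\Im\Sigma_k .$$

By induction, its absolute value is at most $a_k^p+\lambda(\kappa_ka_k^q-a_k^p)\le a^p_{up(k)}$. The imaginary part is symmetric.

**Step 4 (upstream equivalent).** At each path bus, $d_k=-2\langle Z_k,\mu_k\rangle$, where $Z_k$ is a combination of the impedances between the slack and $k$ with coefficients in $(0,1]$.

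If $up(k)=0$, take $Z_k=z_k$. Otherwise let $i=up(k)$. By (12) and (14), $\mu_i=\mu_k+Ad_i$, where $A=\Xi_i-t_k\Xi_k$ has nonnegative real and imaginary parts. The claim at $i$ gives $d_i=-2\langle Z_i,\mu_k\rangle/(1+2\langle Z_i,A\rangle)$. Hence it holds at $k$ with

$$Z_k=z_k+\frac{Z_i}{1+2\langle Z_i,A\rangle}.$$

Together with Step 3, this yields

$$d_k=-\frac{2\langle Z_k,\Sigma_k\rangle}{1+2\langle Z_k,\Xi_k\rangle}. \tag{16}$$

Let $R_k+jX_k$ be the total impedance from the slack to $k$. Let $\underline\kappa$ and $\bar\kappa$ be the least and greatest $\kappa_l$. Then $\Re Z_k\le R_k$, $\Im Z_k\le X_k$ and $\underline\kappa\le\Im Z_k/\Re Z_k\le\bar\kappa$. The denominator in (16) is at least each of $1$, $2\Re Z_k\Re\Xi_k$ and $2\Im Z_k\Im\Xi_k$. Therefore

$$|d_k|\le u_k:=2(R_ka_k^p+X_ka_k^q),\qquad\Re\Xi_k\,|d_k|\le a_k^p+\bar\kappa a_k^q,\qquad\Im\Xi_k\,|d_k|\le a_k^q+a_k^p/\underline\kappa .$$

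**Step 5 (all buses).** For any bus $l$, let $k$ be the last bus common to the paths to $l$ and to $m$. If $k=0$, then $d_l=0$ and $\mu_l=0$ by (14).

Otherwise, (14) shows that $|d|$, $\Re\Xi\,|d|$ and $\Im\Xi\,|d|$ do not increase along the path from $k$ to $l$. This is because $t_i\le1$ and $\Xi_{up(i)}-t_i\Xi_i$ has nonnegative parts. Moreover, $\mu_l=\Xi_ld_l+\mathbf H_{l,m}\Sigma_k$. Hence

$$\begin{cases}|d_l|\le u_k\\ |\Re\mu_l|\le\mathbf H_{l,m}a_k^p+\min\{\Gamma_l^pu_k,\ a_k^p+\bar\kappa a_k^q\}\\ |\Im\mu_l|\le\mathbf H_{l,m}a_k^q+\min\{\Gamma_l^qu_k,\ a_k^q+a_k^p/\underline\kappa\}.\end{cases} \tag{17}$$

These bounds are finite and do not depend on $Y$.

**Step 6 (the matrices).** Let $B(m,\zeta_m)\in\mathbb R^{3n}$ collect the right-hand sides of (17), and let $B(0,\cdot)=0$. Define column $m$ of $(\mathbf K^v;\mathbf K^P;\mathbf K^Q)$ as

$$B(m,z_m/2)+B(up(m),z_m/2),$$

with $r_m/2$ added to $\mathbf K^P_{m,m}$ and $x_m/2$ added to $\mathbf K^Q_{m,m}$. Define columns $m$ and $n+m$ of $\mathbf N$ as $B(m,1)$ and $B(m,j)$, with zeros in the rows of $f$.

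Superposition over (13), together with $S_l'-S_l=\mu_l+z_l\delta f_l/2$, gives (4). Each column takes $O(n)$ operations. ∎

## IX. References

[1] H. Sekhavatmanesh, G. Ferrari-Trecate, and S. Mastellone, "Optimal adaptive droop design via a modified relaxation of the OPF," arXiv preprint, Mar. 2022.

[2] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, pp. 72–87, 2015.

[3] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[4] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, "Convex restriction of power flow feasibility sets," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, pp. 1235–1245, 2019.

[5] N. Nazir and M. Almassalkhi, "Grid-aware aggregation and realtime disaggregation of distributed energy resources in radial networks," arXiv:1907.06709.

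[6] T. S. Khan and H. Nazaripouya, "Power flow solvability with Volt-Var controlled inverter-based resources," arXiv:2604.17205, 2026.

[7] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Autom. Control*, vol. 63, no. 3, pp. 682–697, 2018.

[8] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[9] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," in *Proc. 52nd IEEE Conf. Decision and Control*, 2013, pp. 4329–4334.

[10] G. Pantazis and M. Chong, "Certificate-based synthesis of coordinated droop control for heterogeneous radial distribution networks," arXiv:2608.11141, 2026.

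[11] M. Lu, H. Nagarajan, R. Bent, S. D. Eksioglu, and S. J. Mason, "Tight piecewise convex relaxations for global optimization of optimal power flow," arXiv:1803.04633.

[12] B. Beach, R. Burlacu, A. Bärmann, L. Hager, and R. Hildebrand, "Enhancements of discretization approaches for non-convex mixed-integer quadratically constraint quadratic programming: Part II," arXiv:2302.01164.

[13] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," arXiv:1706.05135.

[14] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," arXiv:1602.08372.
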